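# Small Numerical Kernel Rank Forces a Variety, up to a Small Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove a noise-stable converse to the fact that data on a variety have low-rank kernel matrices. Suppose that the $d$-th entrywise power of a normalized kernel matrix, $d\ge3$, has numerical rank $q$ at tolerance $\epsilon\in(0,1/2]$. For every $k$, the feature vectors then lie, in root mean square, within $C\epsilon^{1/C}$ of the union of a linear subspace of dimension $O_k(q/d^{k+1})$ and a variety of dimension at most $k$ and degree at most $Cq\log^C(2/\epsilon)$. The constant $C$ depends only on $d$ and $k$. For $d=2$ we obtain an error linear in $\epsilon$ away from the subspace, and we show that the numerical ranks of all higher powers grow only polynomially there.

## 1. Introduction

In this paper, we ask **what a small numerical kernel rank says about the data**. Király, Kreuzer and Theran [16, 17] observed that samples from a variety give polynomial kernel matrices of small rank. Their algorithms IPCA and AVICA threshold the singular values of entrywise powers of a kernel matrix and read the discarded directions as equations. Their guarantee assumes that a variety exists and lets the noise tend to zero. A user is in the opposite position, having seen a small numerical rank and wanting to know whether any variety lies nearby. The difficulty is that **approximate equations are overdetermined** and usually have no common zero. Even when zeros exist, the classical inequalities that turn small values into small distances have exponents exponential in the ambient dimension, and constants that depend on the equations [14].

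Our main result is a **dimension-free Łojasiewicz inequality** (Theorems 1 and 2). It applies to any system of forms of degree $d$ and codimension $q$, and to any target dimension $k$. Every approximate zero is close either to a linear subspace of dimension $O_k(q/d^{k+1})$, or to a variety of dimension at most $k$ whose degree is linear in $q$ up to logarithms of the precision. No generative model or condition number is involved, and the order of the bound on the subspace is optimal. This gives a **two-sided rank criterion for dimension** when the degree is comparable to the effective rank of the data (Theorem 3). We also prove that **the second kernel power controls all others**: away from a subspace of dimension $8q/k$, the $p$-th power has numerical rank at most $12q(3p)^k$, at a tolerance linear in $p\epsilon$ (Theorem 4). The varieties lie in feature space, which for the linear kernel is data space. For $d\ge3$ our constants come from a compactness argument and are not explicit.

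## 2. Kernel Powers and Approximate Ideals

### 2.1. Numerical Rank and the Residual

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $H$ is a finite-dimensional Hilbert space over $\mathbb K$. Its dimension enters none of our bounds.

**Notation 2.1.** We write $H_{\mathbb C}=H\otimes_{\mathbb K}\mathbb C$ and $u^*=\langle u,\cdot\rangle$. The orthogonal projection onto $U$ is $\Pi_U$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The partial trace of an operator $M$ on $W\otimes V$ is defined by $\operatorname{tr}(S\operatorname{tr}_VM)=\operatorname{tr}((S\otimes I)M)$ for all $S$. The letter $c$ without decoration denotes absolute constants.

**Definition 2.2.** The *$\epsilon$-rank* of a positive semidefinite $N\times N$ matrix is the least $q$ such that the eigenvalues after the $q$ largest sum to at most $\epsilon^2N$. A *normalized kernel matrix* is the Gram matrix $K$ of unit vectors $x_1,\dots,x_N\in H$. Its *effective rank* is $r(K)=N/\|K\|$, and $K^{\circ d}$ is its $d$-th entrywise power.

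Given a subspace $E\subseteq\operatorname{Sym}^dH$, let $\rho(x)$ be the distance from $x^{\otimes d}$ to $E$. Since $K^{\circ d}$ is the Gram matrix of the $x_i^{\otimes d}$, the Eckart–Young theorem gives
$$\operatorname{rank}_\epsilon K^{\circ d}=\min\Big\{\dim E:\ \tfrac1N\textstyle\sum_i\rho(x_i)^2\le\epsilon^2\Big\}.\tag{1}$$
In the language of [16], $E$ is the approximate interpolation space and $E^\perp$ is the space of generative features. The residual $\rho(x)$ is the largest absolute value at $x$ of a generative feature of norm at most one. From now on $d\ge2$, and $E$ is an arbitrary subspace of dimension $q\ge1$.

**Example 2.3.** If $E^\perp$ is generic and $\dim E^\perp\ge\dim H$, its forms have no common nonzero root. An arbitrarily small perturbation of $E$ can therefore remove all exact zeros while barely changing $\rho$.

**Definition 2.4.** A *variety* is a complex algebraic set, and its *degree* is the sum of the degrees of its irreducible components. For a unit vector $x\in H$ and a set $Y\subseteq H_{\mathbb C}$, let $\operatorname{dist}(x,Y)\in[0,1]$ be the Euclidean distance from $x$ to the cone $\{0\}\cup\mathbb K\cdot(Y\cap H)$.

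We use two standard consequ\-ences of the Bézout inequality [12]. A set defined by $s$ equations of degree at most $\ell$ has degree at most $\ell^s$. The image of a variety of dimension at most $k$ and degree $\Delta$ under a polynomial map of degree at most $\ell$ has closure of degree at most $\Delta\ell^k$.

### 2.2. Balancing the Interpolation Space

The first step converts the single number $q$ into an operator inequality that holds in every direction.

**Lemma 2.5.** *Let $\emptyset\ne A\subseteq\{1,\dots,d\}$ and $\kappa>0$. There are subspaces $L,W\subseteq H$, a linear map $G:H\to W$, and operators $0\preceq M_a\preceq I$ on $W^{\otimes a}\otimes H^{\otimes(d-a)}$ for $a\in A$, supported on $\operatorname{Sym}^aW\otimes\operatorname{Sym}^{d-a}H$, with the following properties.*

*(i) $\dim L\le|A|q/\kappa$, and $\|Gx\|\ge\operatorname{dist}(x,L)$ for unit $x$.*

*(ii) $\operatorname{tr}M_a\le q$. The partial traces of the $M_a$ over all factors but the first have sum at most $\kappa I$.*

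*(iii) For unit $x\notin L$ and $w=Gx/\|Gx\|$,*
$$\|(I-M_a)(w^{\otimes a}\otimes x^{\otimes(d-a)})\|\le\rho(x)/\operatorname{dist}(x,L)^d.$$

*Proof.* Let $J:E\to H^{\otimes d}$ be the inclusion, and put $X_a=X^{\otimes a}\otimes I^{\otimes(d-a)}$. Fix $t\in(0,1)$, and let $X$ minimize
$$\sum_{a\in A}\frac1a\log\det(J^*X_aJ)-\kappa\log\det X$$
on the compact convex set $tI\preceq X\preceq I$. Let $P_a$ be the orthogonal projection onto $X_a^{1/2}E$. Let $B$ be the sum of the partial traces of the $P_a$ over all factors but the first. Then $B\succeq0$ and $\operatorname{tr}B=|A|q$.

We have $P_a=X_a^{1/2}J(J^*X_aJ)^{-1}J^*X_a^{1/2}$, and $P_a$ is symmetric in its first $a$ factors. The derivative of the objective in the direction $X^{1/2}SX^{1/2}$ is therefore $\operatorname{tr}((B-\kappa I)S)$. So $X$ also minimizes the linear function $X'\mapsto\operatorname{tr}(\nabla X')$ on the same set, where
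$$\nabla=X^{-1/2}(B-\kappa I)X^{-1/2}.$$
This forces $X=t$ on the positive spectral subspace $H_+$ of $\nabla$, and $X=1$ on the negative one $H_-$. Hence $X$ commutes with $\nabla$, and $H_\pm$ are also the positive and negative spectral subspaces of $B-\kappa I$.

Put $L=H_-^\perp$, $W=H_+^\perp$ and $G=X^{1/2}$. Since $B\succeq\kappa I$ on $L$, we have $\dim L\le|A|q/\kappa$. Moreover $B\preceq\kappa I$ on $W$, while $G$ equals $1$ on $L^\perp$ and $\sqrt t$ on $W^\perp$. The contraction $X_a^{1/2}$ maps $E$ into the range of $P_a$, so
$$\|(I-P_a)((Gx)^{\otimes a}\otimes x^{\otimes(d-a)})\|\le\rho(x).$$

Let $t\to0$ along a sequence on which $G$, $\Pi_L$, $\Pi_W$ and the $P_a$ converge. The limit $G$ is self-adjoint, has range in $W$, and is the identity on $L^\perp$. This gives (i). Let $M_a$ be the compression of the limit $P_a$ to $W^{\otimes a}\otimes H^{\otimes(d-a)}$. Compression preserves the trace bounds and the last inequality. This gives (ii), and (iii) follows on dividing by $\|Gx\|^a$. ∎

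If $L=H$, the inequalities below are trivial. So we may assume $L\neq H$, and then $W\ne0$.

**Notation 2.6.** We apply the lemma in one of two ways.

- For $d=2$, take $A=\{1,2\}$, $V=W\oplus H$, $M=M_2\oplus M_1$ and $\psi(w,x)=(w\oplus x)/\sqrt2$.
- For $d\ge3$, put $j=\lfloor d/3\rfloor$ and $a=d-j$. Take $A=\{a\}$, $V=W^{\otimes(a-1)}\otimes H^{\otimes j}$, $M=M_a$ and $\psi(w,x)=w^{\otimes(a-1)}\otimes x^{\otimes j}$.

In both cases $M$ acts on $W\otimes V$, and
$$0\preceq M\preceq I,\qquad\operatorname{tr}M\le2q,\qquad\operatorname{tr}_VM\preceq\kappa I.\tag{2}$$
Put $\phi(w,x)=w\otimes\psi(w,x)$. A *pair* consists of unit vectors $w\in W$ and $x\in H$, and its *defect* is $\delta=\|(I-M)\phi(w,x)\|$. The *distance* between two pairs is $(1-|\langle\psi,\psi'\rangle|^2)^{1/2}$. By Lemma 2.5, every unit $x\notin L$ belongs to a pair with
$$\delta\le\rho(x)/\operatorname{dist}(x,L)^d.\tag{3}$$

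### 2.3. Linearly Many Anchors Suffice

Next we show that the pairs of small defect can be covered by $O(q)$ small balls.

**Lemma 2.7.** *Let (2) hold with $\kappa\ge1$. Let $0<\beta\le1/2$ and $\delta_0=2^{-13}\beta/\sqrt\kappa$. There is a set of at most $(\kappa/\beta)^{c\kappa^2/\beta^2}q$ pairs, called anchors, such that every pair of defect at most $\delta_0$ is at distance less than $\beta$ from an anchor whose defect is no larger.*

*Proof.* Choose anchors greedily. At each step, minimize the defect over the compact set of pairs that have defect at most $\delta_0$ and distance at least $\beta$ from all earlier anchors. It suffices to bound the size of a finite family $\phi_i=w_i\otimes\psi_i$ with defects at most $\delta_0$ and mutual distances at least $\beta$. Put $\alpha=2^{-10}/\sqrt\kappa$, so that $\delta_0=\alpha\beta/8$.

*Step 1: few $w_i$ correlate with one vector.* Let $u\in W$ with $\|u\|\le1$, and put $D=(u^*\otimes I)M$. By (2), $\|D\|\le1$ and $\|D\|_2^2\le\kappa$. Also $\|D\phi_i-\langle u,w_i\rangle\psi_i\|\le\delta_0$.

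Delete the singular values of $D$ that are at most $\alpha\beta/8$. This leaves an operator $D'$ of rank at most $64\kappa/(\alpha\beta)^2$. For the indices with $|\langle u,w_i\rangle|\ge\alpha$, the vectors $\langle u,w_i\rangle\psi_i$ are $\alpha\beta$-separated. So the vectors $D'\phi_i$ are $\alpha\beta/2$-separated in the unit ball of the range of $D'$. By comparing volumes, there are at most
$$C_1=\big(1+4/(\alpha\beta)\big)^{128\kappa/(\alpha\beta)^2}$$
such indices.

*Step 2: no subspace is crowded.* Let $t=\lfloor2^{18}\kappa C_1\rfloor+1$. Call a subspace $U\ne0$ *crowded* if $\|\Pi_Uw_i\|^2\ge1/2$ for at least $t\dim U$ indices. Suppose that $U$ is crowded and of minimal dimension $s$, and keep exactly $ts$ such indices.

Let $U'$ be spanned by the eigenvectors of $\sum_iw_iw_i^*$ with eigenvalue greater than $2t$, and put $\Pi=I-\Pi_{U'}$. Then $\dim U'<s/2$, so $U'$ is zero or not crowded. Thus $n\ge ts/2$ of our indices satisfy $\|\Pi w_i\|^2\ge1/2$. Keep only these.

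Let $Q$ be the orthogonal projection that applies $\Pi_U$ to the first factor of $W\otimes V$ and $\Pi$ to the first copy of $W$ in $V$. For $d=2$, let it also annihilate the summand $H$ of $V$. The vectors $\xi_i=Q\phi_i$ have $\|\xi_i\|^2\ge1/8$, so
$$\|M\xi_i\|\ge|\langle\xi_i,M\phi_i\rangle|\ge\|\xi_i\|^2-\delta_0\ge1/16.$$
The positive contraction $QM^2Q$ has trace at most $\kappa s$, hence Hilbert–Schmidt norm at most $\sqrt{\kappa s}$. Therefore
$$\frac n{256}\le\operatorname{tr}\Big(QM^2Q\sum_i\xi_i\xi_i^*\Big)\le\sqrt{\kappa s}\,\Big(\sum_{i,l}|\langle\xi_i,\xi_l\rangle|^2\Big)^{1/2}.$$
It follows that for some $i$,
$$\frac{t}{2^{17}\kappa}\le\sum_l|\langle\xi_i,\xi_l\rangle|^2\le\sum_l|\langle\Pi_Uw_i,w_l\rangle|^2\,|\langle\Pi w_i,w_l\rangle|^2\le C_1+2t\alpha^2.$$
The last inequality uses Step 1 with $u=\Pi_Uw_i$, together with $\sum_l|\langle\Pi w_i,w_l\rangle|^2\le2t$. Since $2\alpha^2=2^{-19}/\kappa$, this contradicts the choice of $t$.

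*Step 3: one subspace captures the whole family.* Let $U$ be spanned by the eigenvectors of $\operatorname{tr}_VM$ with eigenvalue greater than $1/4$. Then $\dim U\le8q$. For $v=(I-\Pi_U)w_i$ we have
$$\|v\|^2=\langle v\otimes\psi_i,\phi_i\rangle\le\|M(v\otimes\psi_i)\|+\delta_0\|v\|\le(\tfrac12+\delta_0)\|v\|.$$
Hence $\|\Pi_Uw_i\|^2\ge1/2$ for every $i$. Since $U$ is not crowded, the family has fewer than $8qt$ members. ∎

When $\kappa<1$, we apply this lemma with $1$ in place of $\kappa$.

### 2.4. A Chart at Each Anchor

Fix an anchor $(w_0,x_0)$. Put $T=w_0^\perp\oplus x_0^\perp\subseteq W\oplus H$. For $z=(z',z'')\in T$, write $\phi(z)=\phi(w_0+z',x_0+z'')$, and likewise $\psi(z)$.

A pair at distance less than $\beta\le1/2$ from the anchor has the form $w=c'(w_0+z')$, $x=c''(x_0+z'')$, where $2-|c'|^2-|c''|^2<2\beta^2$. Its coordinate $z$ therefore satisfies
$$\|z\|<2\beta,\qquad\|(I-M)\phi(z)\|\le2^{d/2}\delta.\tag{4}$$

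**Lemma 2.8.** *There is a subspace $T_1\subseteq T$ of dimension at most $C_d\kappa$, where $C_d$ depends only on $d$ and equals $16$ for $d=2$, with the following property. There is a holomorphic map $\gamma$ from the open ball of radius $1/16$ in $(T_1)_{\mathbb C}$ to the ball of radius $1/8$ in $T_{\mathbb C}$, taking points of $T_1$ into $T$, such that $\gamma(0)=0$, $\Pi_{T_1}\gamma(u)=u$, and*
$$\|z-\gamma(\Pi_{T_1}z)\|\le3\|(I-M)(\phi(z)-\phi(0))\|\qquad(\|z\|<1/16).$$

*Proof.* There is a linear map $R:V\to T$ with $\|R\|\le\sqrt2$ and $R\psi(z)=z$. For $d=2$, take $R=\sqrt2\,\Pi_T$. For $d\ge3$, recover each of $z'$ and $z''$ by contracting all factors but one with $w_0$ or $x_0$ and projecting.

Put $D=R(w_0^*\otimes I)M$ and $\Phi=\phi-\phi(0)$. Then $\|D\|_2^2\le2\kappa$, and
$$z-D\Phi(z)=R(w_0^*\otimes I)(I-M)\Phi(z).\tag{5}$$
On the complex ball of radius $1/8$, the map $\Phi$ has a Lipschitz constant $\Lambda$ depending only on $d$. For $d=2$, its derivative has norm at most $(\sqrt3+2\|z\|)/\sqrt2$, so we may take $\Lambda=\sqrt2$.

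Let $T_1$ be spanned by the left singular vectors of $D$ with singular value greater than $1/(2\Lambda)$. Then $\dim T_1\le8\Lambda^2\kappa$. Let $T_2$ be its orthogonal complement in $T$. For $\|u\|<1/16$, the map $v\mapsto\Pi_{T_2}D\Phi(u+v)$ sends the closed ball of radius $1/16$ in $(T_2)_{\mathbb C}$ into itself and is $\frac12$-Lipschitz. Its fixed point $g(u)$ is a uniform limit of polynomial maps over $\mathbb K$, and $g(0)=0$.

Set $\gamma(u)=u+g(u)$. For $z=u+v$, the Lipschitz bound gives $\|v-g(u)\|\le2\|z-D\Phi(z)\|$. Now apply (5). ∎

For a pair of defect $\delta\le\delta_0$ and its anchor from Lemma 2.7, with $\beta\le1/32$, we conclude from (4) that
$$\|z-\gamma(\Pi_{T_1}z)\|\le3(2^{d/2}+1)\,\delta.\tag{6}$$

## 3. Learning Varieties from Kernel Ranks

### 3.1. The Squared Kernel

For quadrics, the charts already give the result.

**Definition 3.1.** A *$k$-patch* is a set $\{x_0+g(u):u\in\mathbb K^k,\ \|u\|\le1/2\}$. Here $x_0$ is a unit vector, and $g$ is a holomorphic map from the unit ball of $\mathbb C^k$ to the unit ball of $(x_0^\perp)_{\mathbb C}$ that takes points of $\mathbb K^k$ into $H$.

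**Theorem 1.** *Let $E\subseteq\operatorname{Sym}^2H$ have dimension $q$, and let $k\ge1$ be an integer. There are a subspace $L$ with $\dim L\le32q/k$, and a union $Y$ of at most $(2k)^{ck^2}q$ $k$-patches, such that every unit vector $x$ satisfies*
$$\operatorname{dist}(x,L)^2\,\operatorname{dist}(x,Y)\le c\sqrt k\,\rho(x).$$
*For each $\epsilon\in(0,1/2]$, there is also a variety $Y_\epsilon$ of dimension at most $k$ and degree at most $(2k)^{ck^2}q\lceil\log_2(1/\epsilon)\rceil^k$ with $\operatorname{dist}(x,Y_\epsilon)\le\operatorname{dist}(x,Y)+\epsilon$ for all unit $x$.*

*Proof.* Take $\kappa=k/16$ and $\beta=1/64$. At each anchor, $\dim T_1\le k$. Writing $\gamma''$ for the second component of $\gamma$, the map $u\mapsto x_0+\gamma''(u/16)$ defines a $k$-patch. Let $Y$ be the union of these patches.

Let $x\notin L$, and take its pair from (3). If $\delta\le\delta_0$, then (4) and (6) give $\operatorname{dist}(x,Y)\le9\delta$. Otherwise, $\operatorname{dist}(x,Y)\le1\le\delta/\delta_0\le c\sqrt k\,\delta$. The inequality now follows from (3).

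For the last claim, replace each $g$ by its Taylor polynomial of order $\ell=\lceil\log_2(1/\epsilon)\rceil$. By Cauchy's estimates, this moves the points of the patch by at most $2^{-\ell}$. These points have norm at least one, so distances to the cone grow by at most $2^{-\ell}$. Each polynomial image lies in a variety of dimension at most $k$ and degree at most $\ell^k$. ∎

### 3.2. Higher Powers Detect the Dimension

Higher powers make $L$ smaller, at the cost of allowing singular varieties. We handle the singularities in a space of bounded dimension.

**Lemma 3.2.** *Fix $m>k\ge0$, $j\ge1$ and $C_0>0$, and put $s=\binom{m+j}{j}-\binom{k+1+j}{j}+1$. There are $r_1\in(0,1/64)$, $\nu\in\mathbb N$ and $C$ with the following property.*

*Let $f:\mathbb C^m\to\mathbb C^s$ be a polynomial map over $\mathbb K$ of degree at most $\ell$, where $\ell\ge1$, bounded by $C_0$ on the ball of radius $1/32$. Suppose that the Taylor polynomials of order $j$ of its components have orthonormal coefficient vectors. Then there is a variety $Z$ of dimension at most $k$ and degree at most $\ell^{2m}$ such that each $u\in\mathbb K^m$ with $\|u\|\le r_1$ admits $\hat u\in Z\cap\mathbb K^m$ with*
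$$\|\hat u\|\le1/64,\qquad\|u-\hat u\|^\nu\le C\|f(u)\|.$$

*Proof.* Consider all holomorphic maps on the open ball of radius $1/32$ that have coefficients in $\mathbb K$ and satisfy the stated bound and orthonormality condition. By Montel's theorem, they form a compact family. So it suffices to find constants that work for all polynomial $f$ near a given member $f^0$.

If $f^0(0)\ne0$, then $\|f\|$ is bounded below on a fixed small ball, and $Z=\{0\}$ works. Suppose $f^0(0)=0$, and let $(\mathcal O,\mathfrak m)$ be the local ring of the analytic germ defined by $f^0$. Then
$$\dim_{\mathbb C}\mathcal O/\mathfrak m^{j+1}\le\binom{m+j}{j}-s<\binom{k+1+j}{j}.$$
If $\mathcal O$ had Krull dimension greater than $k$, its associated graded ring would contain $k+1$ algebraically independent linear forms, contradicting this inequality. So the germ has dimension at most $k$. For generic linear maps $\pi:\mathbb C^m\to\mathbb C^k$ and $Q:\mathbb C^s\to\mathbb C^{m-k}$ over $\mathbb K$, the map $\Psi^0=(\pi,Qf^0)$ therefore has an isolated zero at $0$. Let $\nu$ be its multiplicity.

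Choose $r_2<1/64$ and $\tau>0$ so that $0$ is the only zero of $\Psi^0$ with $\|u\|\le r_2$, and $\|\Psi^0\|\ge3\tau$ for $\|u\|=r_2$. Choose $r_1<r_2$ so that $\|\Psi^0\|\le\tau/2$ for $\|u\|\le r_1$. For $f$ near $f^0$, the map $\Psi=(\pi,Qf)$ is within $\tau/2$ of $\Psi^0$ on the closed ball of radius $r_2$.

By the continuity principle for finite holomorphic maps [10, Ch. 5], the equation $\Psi=b$ has exactly $\nu$ solutions $u_1(b),\dots,u_\nu(b)$ in the open ball, counted with multiplicity, whenever $\|b\|<2\tau$. Symmetric polynomials in these solutions are holomorphic in $b$.

Let $\|u\|\le r_1$, and put $b=\Psi(u)$ and $b_0=(\pi u,0)$. Both have norm at most $\tau$. For a unit linear form $\lambda$, the holomorphic function $b'\mapsto\prod_i\lambda(u-u_i(b'))$ is bounded by $1$ and vanishes at $b$. By Cauchy's estimate, its modulus at $b_0$ is at most $\|Qf(u)\|/\tau$. With positive probability, a random $\lambda$ satisfies
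$$|\lambda(u-u_i(b_0))|\ge c_{m,\nu}\|u-u_i(b_0)\|\quad\text{for all }i,$$
for a suitable $c_{m,\nu}>0$. Hence some $v=u_i(b_0)$ has $\|u-v\|^\nu\le C\|f(u)\|$.

It remains to define $Z$. Consider the algebraic set
$$\{(v,v'):Qf(v)=Qf(v')=0,\ \pi v=\pi v'\}.$$
Its open part where $\|v\|,\|v'\|<r_2$ and $\|\pi v\|<2\tau$ has finite fibres over $\pi v$. The components meeting this part thus have dimension at most $k$, and their total degree is at most $\ell^{2m}$. Let $Z$ be the closure of their image under $(v,v')\mapsto(v+v')/2$. Take $\hat u=v$ if $\mathbb K=\mathbb C$, and $\hat u=(v+\bar v)/2$ if $\mathbb K=\mathbb R$. ∎

**Theorem 2.** *For integers $d\ge3$ and $k\ge0$, there are $C=C(d,k)$ and $\nu=\nu(d,k)\in\mathbb N$ with the following property. For every $E\subseteq\operatorname{Sym}^dH$ of dimension $q$, there is a subspace $L$ with*
$$\dim L\le4q\Big/\binom{\lfloor d/3\rfloor+k+1}{k+1},$$
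*and for each $\epsilon\in(0,1/2]$ there is a variety $Y_\epsilon$ of dimension at most $k$ and degree at most $Cq\log^C(2/\epsilon)$, such that every unit vector $x$ satisfies*
$$\operatorname{dist}(x,L)^d\,\operatorname{dist}(x,Y_\epsilon)^\nu\le C\,(\rho(x)+\epsilon).$$

*Proof.* Use Notation 2.6 with $\kappa=h/4$, where $h=\binom{j+k+1}{k+1}$. This gives the bound on $L$. Below, $C$ depends only on $d$ and $k$. Fix any pair $(w_0,x_0)$ and its chart $\gamma$, and put $m=\dim T_1\le C$.

*Step 1: almost every jet extends to an approximate equation.* The space $\operatorname{Sym}^aW\otimes\operatorname{Sym}^jH$ is the orthogonal sum of subspaces
$$\mathcal F_{i,l}\cong\operatorname{Sym}^iw_0^\perp\otimes\operatorname{Sym}^lx_0^\perp,$$
in which $\phi(z)$ has component $\binom ai^{1/2}\binom jl^{1/2}z'^{\otimes i}\otimes z''^{\otimes l}$. Let $\mathcal J$ be the sum of those with $i+l\le j$. The map $p\mapsto\langle p,\phi(z)\rangle$ identifies $\mathcal J$ with the polynomials of degree at most $j$ on $T$.

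The average of $w_0w_0^*$ over the first $a$ factors acts on $\mathcal F_{i,l}$ as $(a-i)/a$. Since $a\ge2j$, this is at least $1/2$ on $\mathcal J$. By (2) and symmetry, the compression $M_{\mathcal J}$ of $M$ to $\mathcal J$ has trace at most $2\kappa=h/2$. So fewer than $h$ of its eigenvalues exceed $1/2$.

Let $\mathcal J_0$ be spanned by the other eigenvectors. For $p\in\mathcal J_0$, choose $\xi\in\mathcal J_0$ with $(I-M_{\mathcal J})\xi=p$, and put
$$F_p(z)=\langle\xi,(I-M)\phi(z)\rangle.$$
Then $\|\xi\|\le2\|p\|$, and the Taylor polynomial of order $j$ of $F_p$ is $p$.

*Step 2: restrict to the chart.* Suppose $m>k$. Among the polynomials of degree at most $j$ in $u=\Pi_{T_1}z$, those in $\mathcal J_0$ have codimension at most $h-1$. Choose $s=\binom{m+j}{j}-h+1$ of them, $p_1,\dots,p_s$, with orthonormal coefficient vectors in orthonormal coordinates on $T_1$.

A monomial in $u$ is a product of at most $j$ unit linear forms, each of which splits into forms in $z'$ and $z''$. Its norm in $\mathcal J$ is therefore at most $2^j$, and so $\|p_i\|\le C$. It follows that the $F_{p_i}$ are bounded by $C$, and are $C$-Lipschitz, on the ball of radius $1/8$.

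Put $f_i=F_{p_i}\circ\gamma$. Since $\gamma(0)=0$ and $\Pi_{T_1}\gamma(u)=u$, the Taylor polynomial of order $j$ of $f_i$ is $p_i(u)$. Let $\tilde f$ and $\tilde\gamma$ be the Taylor polynomials of $f$ and $\gamma$ of order $\ell=\max(j,\lceil\log_2(1/\epsilon)\rceil)$. On the ball of radius $1/32$, they differ from $f$ and $\gamma$ by at most $C\epsilon$.

Apply Lemma 3.2 to $\tilde f$ to obtain $Z$. Only boundedly many values of $m$ occur, so we can use common constants $r_1$ and $\nu$, depending only on $d$ and $k$. If $m\le k$, take $Z=(T_1)_{\mathbb C}$ and $\hat u=u$ instead.

*Step 3: assemble the charts.* Apply Lemma 2.7 with $\beta=r_1/2$. Let $Y_\epsilon$ be the union, over the anchors, of the closures of $x_0+\tilde\gamma''(Z)$. It has dimension at most $k$ and degree at most $Cq\ell^C$.

Let $x\notin L$, and suppose that its pair has defect $\delta\le\delta_0$. Let $z$ be its coordinate at its anchor, and put $u=\Pi_{T_1}z$. By (4) and (6), we have $\|u\|\le r_1$ and $\|z-\gamma(u)\|\le C\delta$. If $m>k$, then also $|F_{p_i}(z)|\le C\delta$, and hence $\|\tilde f(u)\|\le C(\delta+\epsilon)$. In either case there is $\hat u\in Z\cap T_1$ with $\|\hat u\|\le1/64$ and $\|u-\hat u\|^\nu\le C(\delta+\epsilon)$.

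By Cauchy's estimate, $\gamma$ is $4$-Lipschitz on the ball of radius $1/32$. So $\|z-\tilde\gamma(\hat u)\|^\nu\le C(\delta+\epsilon)$, and thus
$$\operatorname{dist}(x,Y_\epsilon)^\nu\le C(\delta+\epsilon).$$
For $\delta>\delta_0$, this holds trivially after enlarging $C$. Now use (3). ∎

In particular, $\operatorname{dist}(x,L\cup Y_\epsilon)^{d+\nu}\le C(\rho(x)+\epsilon)$. Together with (1) and Jensen's inequality, this gives the root mean square statement in the abstract. Both theorems hold for all unit vectors, so they also apply to test points.

### 3.3. A Rank Criterion for Dimension

If the data are spread out, few of them can be near $L$. Indeed, $\sum_i\|\Pi_Lx_i\|^2\le\|K\|\dim L$, so
$$\tfrac1N\,\#\{i:\operatorname{dist}(x_i,L)^2<\tfrac12\}\le2\dim L/r(K).\tag{7}$$

**Theorem 3.** *Let $K$ be a normalized kernel matrix. Let $d\ge3$, $k\ge0$, $\Delta\ge1$ and $\epsilon\in(0,1/2]$.*

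*(i) If the $x_i$ are within root mean square distance $\epsilon/\sqrt d$ of a variety of dimension at most $k$ and degree at most $\Delta$, then*
$$\operatorname{rank}_\epsilon K^{\circ d}\le\Delta\binom{d+k}{k}.$$

*(ii) Conversely, suppose that this rank bound holds. Then there are a variety $Y$ of dimension at most $k$ and degree at most $C\Delta\log^C(2/\epsilon)$, and a set $\mathcal I$ of indices omitting at most a fraction*
$$\frac{8\cdot3^{k+1}(k+1)\,\Delta}{d\;r(K)}$$
*of the sample, such that $\frac1N\sum_{i\in\mathcal I}\operatorname{dist}(x_i,Y)^2\le C\epsilon^{2/\nu}$. Here $C$ and $\nu$ depend only on $d$ and $k$.*

*Proof.* Claim (i). By Chardin's bound [4], applied to each component, the polynomials of degree at most $d$ restrict to a space of dimension at most $\Delta\binom{d+k}{k}$ on the variety. This also bounds the dimension of the span $E$ of the $y^{\otimes d}$, with $y\in H$ on the variety. Since $1-\cos^{2d}t\le d\sin^2t$, the residual of each $x_i$ is at most $\sqrt d$ times its distance to the variety. Apply (1).

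Claim (ii). Apply Theorem 2 to the subspace $E$ from (1). With $j=\lfloor d/3\rfloor$, we have
$$\binom{d+k}{k}\le3^k\binom{j+k}{k},\qquad\binom{j+k+1}{k+1}\ge\frac{d}{3(k+1)}\binom{j+k}{k}.$$
Hence $\dim L\le4\cdot3^{k+1}(k+1)\Delta/d$. Discard the points counted in (7). The others satisfy $\operatorname{dist}(x_i,Y_\epsilon)^\nu\le C(\rho(x_i)+\epsilon)$, and Jensen's inequality finishes the proof. ∎

When $\Delta/r(K)$ is bounded, a bounded power $d$ makes the omitted fraction as small as we wish. One eigendecomposition then tests for proximity to a $k$-dimensional variety. The two directions differ by the omitted points, a Hölder exponent in the distance, and a polylogarithmic factor in the degree.

### 3.4. Kernel Powering Has Polynomial Growth

One powering step can multiply the rank by $\operatorname{rank}K$, so powering methods might need exponentially large spaces. Away from a subspace, the second power already rules this out, and no logarithm of $\epsilon$ is lost.

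**Theorem 4.** *Let $K$ be a normalized kernel matrix, let $0\le\epsilon<1$, and put $q=\operatorname{rank}_\epsilon K^{\circ2}$. For every $k>0$, there is a subspace $L$ with $\dim L\le8q/k$ and the following property. For $\tau\in(0,1]$, let $K_\tau$ be obtained from $K$ by setting to zero the rows and columns of the points with $\operatorname{dist}(x_i,L)<\tau$. Then*
$$\operatorname{rank}_{4p\epsilon/\tau^2}K_\tau^{\circ p}\le12\,q\,(3p)^k\qquad\text{for all }p\ge2.$$

*Proof.* Take $E$ from (1), and apply Lemma 2.5 with $d=2$, $A=\{1,2\}$ and $\kappa=k/4$. For a unit vector $x\notin L$, let $w=Gx/\|Gx\|$ and $\delta=\rho(x)/\operatorname{dist}(x,L)^2$.

*Step 1: append one tensor factor.* Consider a tensor product of copies of $W$ and $H$, which we call slots. Let $\Xi$ be the product vector with $w$ in each $W$-slot and $x$ in each $H$-slot. We build a contraction $\Theta$, independent of $x$, that nearly fixes $\Xi$.

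To append a new slot $0$, choose $n$ disjoint pairs $(i,l)$ of old slots, with $i$ a $W$-slot and $l$ of the same type as $0$. Let $M_{i0}$ be $M_2$ or $M_1$, according to that type, acting on slots $i$ and $0$. Let $\sigma_{l0}$ swap slots $l$ and $0$. Put
$$D=\frac1n\sum_{(i,l)}M_{i0}\sigma_{l0},\qquad\Theta'=(\Theta\otimes I)D.$$
The contraction $D$ moves the new product vector by at most $\delta$. So the error $\|\Theta\Xi-\Xi\|$ increases by at most $\delta$. Moreover,
$$\|\Theta'\|_2^2\le\|\Theta\|_2^2\,\|\operatorname{tr}_0DD^*\|.$$

Each of the $n$ diagonal terms in $n^2\operatorname{tr}_0DD^*$ is $\operatorname{tr}_0M_{i0}^2\preceq\kappa I$. For distinct pairs $(i,l)$ and $(i',l')$, the identity $\sigma_{l0}\sigma_{l'0}=\sigma_{ll'}\sigma_{l0}$ gives
$$M_{i0}\,\sigma_{l0}\sigma_{l'0}\,M_{i'0}=\sigma_{ll'}M_{i'l}\,\sigma_{l0}\,M_{il}.$$
Since $\operatorname{tr}_0\sigma_{l0}=I$, the partial trace of this term has norm at most $1$. Therefore
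$$\|\Theta'\|_2^2\le(1+\kappa/n)\,\|\Theta\|_2^2.$$

*Step 2: iterate.* Start with two $W$-slots and $\Theta=M_2$, so that $\|\Theta\|_2^2\le q$. Append $W$-slots until there are $p$, using $\lfloor s/2\rfloor$ pairs when $s$ are present. Append the first $H$-slot with $D=M_{i0}$ for a single $i$, which costs a factor of at most $\kappa$. Append further $H$-slots until there are $p$, using $n$ pairs when $n$ are present. The result satisfies $\|\Theta\Xi-\Xi\|\le2p\delta$ and
$$\|\Theta\|_2^2\le q\kappa\prod_{n=1}^p(1+\kappa/n)^3\le q(3p)^{4\kappa}=q(3p)^k.$$

Let $F$ be spanned by the right singular vectors of $I-\Theta$ with singular value less than $1/2$. Each of them has an image under $\Theta$ of norm greater than $1/2$, so $\dim F\le4q(3p)^k$. Also $\Xi=w^{\otimes p}\otimes x^{\otimes p}$ is within $4p\delta$ of $F$.

*Step 3: remove the $W$-slots.* Let $g_1,g_2,g_3$ be independent standard Gaussian vectors in $W^{\otimes p}$. Put $E_p=\sum_t(g_t^*\otimes I)F$, so that $\dim E_p\le12q(3p)^k$.

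Write $\Xi-\Pi_F\Xi=w^{\otimes p}\otimes\eta_0+\eta_1$, where $\eta_1\in(w^{\otimes p})^\perp\otimes H^{\otimes p}$, and put $b_t=\langle g_t,w^{\otimes p}\rangle$. Then $E_p$ contains
$$\sum_t\frac{\bar b_t}{\|b\|^2}(g_t^*\otimes I)\Pi_F\Xi=x^{\otimes p}-\eta_0-\sum_t\frac{\bar b_t}{\|b\|^2}(g_t^*\otimes I)\eta_1.$$
The vectors $(g_t^*\otimes I)\eta_1$ are centered, independent of each other, and independent of $b$. Since $\mathbb E\|b\|^{-2}\le1$, the expected squared distance from $x^{\otimes p}$ to $E_p$ is at most $\|\eta_0\|^2+\|\eta_1\|^2\le16p^2\delta^2$.

Sum over the retained points. For some choice of the $g_t$, the sum is at most $16p^2\epsilon^2N/\tau^4$. The Eckart–Young theorem gives the claim. ∎

By (7), if $k=16q/(\eta\,r(K))$, then discarding at most a fraction $\eta$ of the sample leaves matrices of $8p\epsilon$-rank at most $12q(3p)^k$, for all $p\ge2$ at once.

## 4. Examples

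### 4.1. The subspace cannot be smaller

Let $H$ be the orthogonal sum of $s$ spaces $H_i$ of dimension $k+2$, and let $E=\bigoplus_i\operatorname{Sym}^dH_i$. Then $q=s\binom{d+k+1}{k+1}$, and $\rho$ vanishes on every $H_i$.

The cone over finitely many $k$-patches has measure zero in $H_i$. By the tube estimate of [23], applied after projecting to $H_i$, the points of the unit sphere of $H_i$ within $O(\epsilon^{1/\nu})$ of a $k$-dimensional variety of polylogarithmic degree have measure tending to zero with $\epsilon$. So in both theorems $L$ must contain every $H_i$, and
$$\dim L=(k+2)\,q\Big/\binom{d+k+1}{k+1}.$$
Thus the order $q/k$ in Theorem 1 is optimal, as is the order $q/d^{k+1}$ in Theorem 2 for fixed $k$.

### 4.2. A Hölder exponent is needed

Take orthonormal vectors $e_i,f_i$ for $i\le s$, and let $E$ be spanned by the symmetric products $e_i^d$ and $e_i^{d-1}f_i$. For $k=0$ and $d\ge24$, Theorem 2 gives $\dim L<s$, so some $e_i\notin L$. The unit vectors proportional to $e_i+tf_i$ with $|t|\le\sqrt\epsilon$ have residual $O(\epsilon)$. Polylogarithmically many points cannot approximate this arc to within $O(\epsilon)$. Hence $\nu=1$ is impossible in general.

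### 4.3. Curves that span many dimensions

Sample $n^{-1/2}(1,e^{it},\dots,e^{i(n-1)t})$ at $N\ge n$ equally spaced angles. These points have $r(K)=n$ and lie on a curve of degree $n-1$. Their covariance is isotropic, so linear PCA finds no structure. For data of this size and spread, Theorem 3 applies with a power, an exponent and constants that are all independent of $n$.

## 5. Discussion

### 5.1. Related Work

**Approximate vanishing ideals** were developed in [13, 1, 19] and kernelized in [16, 17]. The gap between a small value and a nearby zero is studied in [6, 15], through conditions on the fitted polynomials or their normalization. Our hypothesis concerns only the codimension of the space of equations, and we construct one variety near all approximate zeros outside $L$.

**Statistical estimation** of algebraic sets in [9] assumes that the set exists and that the noise is Gaussian with known covariance. The manifold test of Fefferman, Mitter and Narayanan [7] treats a different class, manifolds of bounded reach, by a search over candidate manifolds. **Low-rank approximation** of kernels on varieties is the subject of [2]. Theorem 3(i) is the elementary case of that direction, and Theorem 3(ii) is its converse.

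**Inverse theorems for exact dimensions** are the closest earlier results. They include Castelnuovo theory for points on many quadrics [20], and Freiman-type theorems for function fields and codes with small squares [3, 5, 22, 24]. These do not address numerical rank. I know of no earlier inverse theorem that tolerates noise with constants independent of both the ambient dimension and the rank.

**The methods** adapt several known ideas. Lemma 2.5 is a constrained form of the scaling arguments of Forster and Gurvits [8, 11]. It plays the role of the subset of minimal growth in Petridis's proof of Plünnecke's inequality [21], which has a linear analogue in [18]. Step 2 of Lemma 2.7 is a localized Welch bound, and Lemma 2.8 is a Lyapunov–Schmidt reduction. Lemma 3.2 uses the classical branched-covering proof of the Łojasiewicz inequality.

### 5.2. Conclusion and Outlook

The singular values that kernel powering computes are enough to certify a variety near the data, outside a subspace of optimal order. The variety approximates the approximate zeros of the generative features, but it may contain other points too. I have not analysed the cost of constructing it, and the exponent in Theorem 2 remains inexplicit. I also do not know whether the logarithms in the degree bounds are necessary, although Theorem 4 avoids them for numerical ranks.
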